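# Sharp Moment Thresholds for Provably Fair Exposure Control with Strongly Log-Concave Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure control scales to large recommender systems when it sees the users only through a few moments of their embeddings. The exADMM algorithm, for example, regularizes with the mean user embedding, but no bound on the resulting exposure is known. We determine when moments suffice under a distributional assumption: the users and the $m$ items are drawn independently from laws that are strongly log-concave after whitening. The list length $K$ is fixed, $m\to\infty$, and $D$ is the effective embedding dimension.

For every fixed $k$, item biases that depend on the users only through their first $k$ moments can drive the Gini index of top-$K$ exposure to $0$ when $D\gg(\log m)^{1+1/k}$. This threshold is sharp. When $\log m\log\log m\ll D\ll(\log m)^{1+1/k}$, there is a family of user populations sharing their first $k$ moments on which every choice of biases has worst-case Gini index tending to $1$.

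For $k\le3$ the biases have a closed form, computable in time linear in the numbers of users and items. For $k\ge4$ our rule uses exact moments and the item law, and we do not show that it is efficient. The case $k=1$ places the threshold for the exADMM regularizer at $\log^2m$.

## 1 Introduction

A recommender system divides the attention of its users among item providers, and platforms want to control this division. Exposure is determined by the top of every user's ranking, so controlling it appears to require all $nm$ scores of $n$ users and $m$ items. Implicit alternating least squares (iALS) [9] avoids this cost in training by summarizing the embeddings in Gramians. Togashi, Abe and Saito [20] brought the same idea to fairness. Their exADMM algorithm penalizes the average score of each item, which depends only on the mean user embedding.

Their theorem concerns convergence of the optimizer. The link between the penalty and actual exposure is empirical, and they leave more refined regularizers and scalable post-processing open. The question behind both is whether a few moments can govern an event as rare as reaching the top $K$ of $m$ items.

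**Related Work.** Offline methods with exposure guarantees optimize over the full score matrix [7, 15, 18]. Online methods adjust item scores from observed exposure during serving [21]. Neither provides a fair static model without scoring many users against the catalogue.

Unequal exposure is also studied in nearest-neighbor search as *hubness* [17]. Suzuki et al. [19] analyzed centering as a remedy, which corresponds to our first-order rule. Hara et al. [8] observed that centering stops working on large samples. Pan et al. [14] use Sinkhorn potentials as item offsets, computed from a full similarity matrix at a tuned temperature. The population version of these potentials is the reference point of our proofs.

We also use three existing ideas. Entropic couplings inherit strong log-concavity in their conditional laws, as exploited by Chewi and Pooladian [5]. Appell polynomials connect cumulants with Poincaré inequalities [1, 11]. Our temperature is the analogue of the freezing point in the random energy model [6].

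**Our Contributions.** Our main results are asymptotic in $m$ and assume independent, strongly log-concave embeddings (Assumption 1). Their coordinates may be dependent and non-Gaussian.

- For every $k$, we prove that $(\log m)^{1+1/k}$ is the threshold dimension for equalizing exposure with item biases chosen from $k$ user moments (Theorems 4.1 and 4.2).
- For $k\le3$, we reach the threshold with closed-form post-processing that costs no more than one iALS epoch (Theorem 3.1).
- We show that a small exADMM regularizer implies fair exposure above dimension $\log^2m$, and that it can fail completely below (Corollary 4.3).
- Without distributional assumptions, we estimate the Gini index from a near-linear number of scores (Proposition 3.3), so the conclusion can be checked on any dataset.

## 2 Problem Formulation and exADMM

Users and items have embeddings $u,v\in\mathbb R^d$. Given biases, or *prices*, $p\in\mathbb R^m$, user $u$ receives the top $K$ items in the order of $\langle u,v_j\rangle-p_j$. This is still an inner-product model, with one extra coordinate.

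Fix position weights $w_1\ge\dots\ge w_K>0$ with sum $1$, and put $w_r=0$ for $r>K$. For a fresh user $u$, define
$$o_j=m\,\mathbb E_u\,w_{\operatorname{rank}_u(j)},\qquad \mathrm{Gini}=\frac1{2m^2}\sum_{j,l}|o_j-o_l|.$$
The exposures $o_j$ have mean $1$, and
$$\frac1{2m}\sum_j|o_j-1|\le\mathrm{Gini}\le\frac1m\sum_j|o_j-1|.\tag{1}$$

Write $\bar u,\Sigma_u,T_u$ for the mean, covariance and third central moment of the users, and likewise for the items. The population form of the exADMM regularizer is $R_{ex}=\mathbb E\langle\bar u,v\rangle^2$.

**Assumption 1.** Users and items are independent i.i.d. samples from two laws with invertible covariances. For a fixed $c_0>0$, each of $\Sigma_u^{-1/2}(u-\bar u)$ and $\Sigma_v^{-1/2}(v-\bar v)$ has a density equal to $e^{-c_0|x|^2/2}$ times a log-concave function.

This covers all nondegenerate Gaussians, and all densities $e^{-F}$ with $c_0M\preceq\nabla^2F\preceq M$ for a positive definite $M$. It is an assumption on the trained embeddings, and we do not claim that training enforces it. Put
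$$L=\log m,\qquad\sigma^2=\operatorname{tr}(\Sigma_u\Sigma_v),\qquad D=\sigma^2/\lambda_{\max}(\Sigma_u\Sigma_v).$$
The effective dimension $D$ equals $d$ for isotropic embeddings. Limits are taken as $m\to\infty$, and the laws and $d$ may vary with $m$. We write $x\ll y$ for $x/y\to0$.

## 3 The Moment Pricing Algorithm

### 3.1 Closed-Form Prices for Fairness

Let $\tilde v=v-\bar v$, $\beta_2=\sqrt{2L}/\sigma$, and $\beta_3=\beta_2-\beta_2^2\langle T_u,T_v\rangle/(3\sigma^2)$. With brackets denoting tensor contraction, define
$$\begin{aligned}
p^{(1)}(v)&=\langle\bar u,v\rangle,\\
p^{(2)}(v)&=\langle\bar u,v\rangle+\tfrac{\beta_2}2\,\tilde v^\top\Sigma_u\tilde v,\\
p^{(3)}(v)&=\langle\bar u,v\rangle+\tfrac{\beta_3}2\,\tilde v^\top\Sigma_u\tilde v+\tfrac{\beta_3^2}6\big(T_u[\tilde v,\tilde v,\tilde v]-3T_u[\Sigma_v,\tilde v]\big).
\end{aligned}$$
The first price removes the quantity that exADMM penalizes. The second also charges an item for the variance of its scores, and the third for their skewness.

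**Algorithm 1** (order $k\in\{1,2,3\}$).

1. Compute the sample moments up to order $k$ of the $n$ users and the $m$ items.
2. Return $p_j=p^{(k)}(v_j)$, with sample moments in place of population moments.

### 3.2 Complexity Analysis

The algorithm takes $O((n+m)d^k)$ time, is parallel across users and items, and has no parameter to tune. For comparison, an iALS epoch already spends $O((n+m)d^3)$ on linear systems. Order $2$ uses only the means and the Gramians that iALS maintains.

### 3.3 Fairness Analysis

**Theorem 3.1.** *Let Assumption 1 hold, with $d\le m^{o(1)}$ and $n\ge m^{c}$ for a fixed $c>0$. If $k\in\{1,2,3\}$ and $D\gg L^{1+1/k}$, then Algorithm 1 achieves $\mathrm{Gini}\to0$ in probability.*

All theorems are proved in Appendix A. Prices are also optimal for predicted accuracy, measured by the utility $\mathbb E_u\sum_jw_{\operatorname{rank}_u(j)}\langle u,v_j\rangle$.

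**Proposition 3.2.** *For any embeddings and prices, the priced ranking maximizes utility among randomized policies with the same exposures. A policy with exactly equal exposures exceeds its utility by at most $\mathrm{Gini}\cdot(\max_jp_j-\min_jp_j)$.*

*Proof.* Sorting maximizes each user's weighted score net of prices. Hence a policy with exposures $o'$ gains at most $\frac1m\sum_jp_j(o'_j-o_j)$. Take $o'=o$, or take $o'\equiv1$ and use (1). ∎

Fairness can be verified on a held-out set of $n$ users without Assumption 1.

**Proposition 3.3.** *For any $n\times m$ score table with fixed tie-breaking, the Gini index on those users has an unbiased estimator of variance at most $1/t$ that reads $O(tnK\log m)$ scores in expectation.*

*Proof.* For independent uniform items $J,J'$, we have $\mathrm{Gini}=1-\mathbb E\min(o_J,o_{J'})$ and $\mathbb E\min(o_J,o_{J'})^2\le\mathbb E\,o_Jo_{J'}=1$. Average over $t$ pairs.

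To compute $o_J$ exactly, scan the other items in random order for each user, stopping once $K$ better ones appear. Early stopping of this kind is used in [22]. If $J$ has rank $r$, the expected length of the scan is at most $Km/r$. Since $r$ is uniform, the average is $O(K\log m)$. ∎

## 4 Sharp Thresholds for Every Order

**Theorem 4.1.** *Fix $k\ge1$ and $c_0>0$. There is a rule that maps the item law and the population user moments of order at most $k$ to a price function, with the following property. If Assumption 1 holds and $D\gg L^{1+1/k}$, then $\mathrm{Gini}\to0$ in probability.*

**Theorem 4.2.** *Fix $k\ge1$, let $L\log L\ll d\ll L^{1+1/k}$, and draw the items from $N(0,I_d)$. There are user laws $P_\theta$, $\theta\in[0,1]$, that satisfy Assumption 1 with $c_0=1/4$ and $D=d$, share all moments of order at most $k$, and have these properties in probability:*

*(a) $\inf_{p\in\mathbb R^m}\sup_\theta\mathrm{Gini}(p;P_\theta)\to1$.*

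*(b) One price function has $\mathrm{Gini}\to0$ under $P_0$ and $\mathrm{Gini}\to1$ under $P_1$.*

In (a), the prices may depend arbitrarily on the catalogue, with no computational limit. Part (b) also applies to regularizers. Any function of the item parameters and $k$ user moments takes the same value on an asymptotically fair model and on a maximally unfair one.

**Corollary 4.3.** *Consider the ranking without prices. Under Assumption 1, if $D\gg L^2$ and $R_{ex}\ll\sigma^2/L$, then $\mathrm{Gini}\to0$ in probability. For standard Gaussian users and items with $L\log L\ll d\ll L^2$, we have $R_{ex}=0$ but $\mathrm{Gini}\to1$ in probability.*

Thus, for $L^{3/2}\ll D\ll L^2$, the mean user embedding is insufficient in general, while the mean and the Gramian together suffice.

## 5 Conclusion

For independent, strongly log-concave embeddings, $k$ user moments control top-$K$ exposure above effective dimension $(\log m)^{1+1/k}$, and this exponent cannot be improved. The first three orders fit within the cost of iALS. Our results are asymptotic and we report no experiments. An efficient rule for $k\ge4$ remains open, as do guarantees for clustered or heavy-tailed embeddings.

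## A Proofs of the Fairness Guarantees

### A.1 Preliminaries

The constants $c,C$ do not depend on $m$ or $d$. For tensors, $|\cdot|$ is the Frobenius norm, $\|G\|_2^2=\mathbb E|G|^2$, and $\operatorname{sd}(G)=\|G-\mathbb EG\|_2$. Call a random vector *regular* if its density is $e^{-|x|^2/2}$ times a log-concave function. We use two standard facts.

**(P)** If $W$ is regular, then $\operatorname{sd}(f(W))\le\|\nabla f(W)\|_2$, also for tensor-valued $f$. For real $1$-Lipschitz $f$, we have $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}$ [2, 3].

**(LC)** Let a real variable $\xi$ have log-concave density $\varphi$, mean $t$ and standard deviation $s$. Then $\varphi\le1/s$ everywhere, $\varphi\ge c/s$ on $[t-cs,t+cs]$, and $\mathbb Ee^{c|\xi-t|/s}\le2$ [12, §5]. By concavity, $\log\varphi$ is $C/s$-Lipschitz on the middle half of this interval.

**Normalization.** Put
$$X=\sqrt{c_0}\,\Sigma_u^{-1/2}(u-\bar u),\qquad Y=\sqrt{c_0}\,\Sigma_v^{-1/2}(v-\bar v).$$
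Their laws $\mu,\nu$ are regular and centered, with covariance $c_0I$. The centered score is $X^\top AY$, where $A=\Sigma_u^{1/2}\Sigma_v^{1/2}/c_0$. Rescale scores and prices together so that $\|A\|_{op}=1$. Then $|A|^2=D$ and $\sigma^2=c_0^2D$. Write $Z=A^\top X$.

**Potentials.** For $0\le\beta\le1/2$, there are smooth integrable functions $a,b$ such that
$$H(x,y)=\beta x^\top Ay-a(x)-b(y)$$
satisfies $\int e^{H(x,y)}d\mu(x)=\int e^{H(x,y)}d\nu(y)=1$ everywhere. This is the existence of entropic transport potentials for subgaussian laws [13, Proposition 6], applied to $\sqrt\beta Z$ and $\sqrt\beta Y$.

Let $\pi_\beta=e^H\mu\otimes\nu$. The functions $a,b$ are log-Laplace transforms and hence convex. Therefore the conditional laws of $\pi_\beta$ are regular. Also, $\pi_\beta$ is $(1-\beta)$-strongly log-concave, so $\operatorname{Var}_{\pi_\beta}f\le2\mathbb E_{\pi_\beta}|\nabla f|^2$. Define
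$$S(\beta)=\mathbb E_{\pi_\beta}X^\top AY,\qquad\Phi(\beta)=\mathbb Ea+\mathbb Eb,\qquad I(\beta)=\mathbb E_{\pi_\beta}H=\beta S(\beta)-\Phi(\beta).$$
We have
$$0\le\mathrm{KL}(\pi_{\beta'}\|\pi_\beta)=\Phi(\beta)-\Phi(\beta')-(\beta-\beta')S(\beta').$$
So $S$ is a subgradient of $\Phi$, and $\Phi(\beta)=\int_0^\beta S$. For fixed $m$, this divergence tends to $0$ as $\beta'\to\beta$. Pinsker's inequality and uniform integrability (the marginals are fixed) then show that $S$ and $I$ are continuous.

Let $M_r(y)$ be the $r$th cumulant tensor of $X$ given $Y=y$ under $\pi_\beta$, and let $g=M_1$. Differentiating the equation for $b$ gives
$$\nabla b=\beta A^\top g,\qquad\nabla^2b=\beta^2A^\top M_2A.\tag{2}$$

### A.2 Proof of Theorem 3.1

We use three lemmas, proved in the later subsections.

**Lemma A.1.** *(a) Let $W$ be a $1$-Lipschitz image of a regular vector, and let $G$ be a random tensor with all moments finite. The joint cumulant with $r\ge1$ copies of $W$ satisfies $|\kappa(G,W,\dots,W)|\le r!\operatorname{sd}(G)$.*

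*(b) For fixed $r,s\ge1$, the map $M_r$ is $C\beta$-Lipschitz, and*
$$|\nabla^sM_r|\le C\beta^s\sqrt D,\qquad|\mathbb EM_r-\kappa_r(X)|\le C\beta^2\sqrt D.$$

**Lemma A.2.** *Let $g_1(y)=c_0Ay$, $g_2(y)=\frac12\kappa_3(X)[\,\cdot\,,A(yy^\top-c_0I)A^\top]$, and $\gamma=\langle T_u,T_v\rangle$. For $j=0,1$,*
$$\|\nabla^jg_1\|_2+\|\nabla^jg_2\|_2\le C\sqrt D,\qquad\|\nabla^j(g-\beta g_1-\beta^2g_2)\|_2\le C\beta^3\sqrt D.$$
*Moreover $|\gamma|\le CD$, and*
$$S(\beta)=\beta\sigma^2+\tfrac12\beta^2\gamma+O(\beta^3D),\qquad I(\beta)=\tfrac12\beta^2\sigma^2+\tfrac13\beta^3\gamma+O(\beta^4D).$$

All our theorems assume $D\gg L\log L$ or more, so $\beta_2\to0$. By continuity, we can fix $\beta\in[\beta_2/2,2\beta_2]$ with $I(\beta)=L$. Inverting the expansion gives
$$|\beta-\beta_2|\le C\beta^2,\qquad|\beta-\beta_3|\le C\beta^3,\qquad\beta^{k+1}\sqrt D\asymp(L^{1+1/k}/D)^{k/2}.\tag{3}$$
For this $\beta$, define the *ideal price*
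$$p^*(v)=\langle\bar u,v\rangle+b(y)/\beta.$$
Under $p^*$, user $x$ ranks the items by $H(x,Y_j)$.

**Lemma A.3.** *Let $D\gg L\log L$. Let $p$ be a deterministic smooth price function, and view $R=\beta(p^*-p)$ as a function of $y$. Suppose that $\|\nabla R\|_2\to0$ and that one of the following holds:*

*(i) $\sup_y\|\nabla^2R\|_{op}\to0$.*

*(ii) $\|\nabla^2R\|_2\to0$, and $\nabla^2R$ is $o(L^{-1/2})$-Lipschitz.*

*Then $\mathrm{Gini}\to0$ in probability. This remains true after any data-dependent perturbation of the prices whose maximum size is $o(1/\beta)$ in probability.*

First take $p=p^{(k)}$ with population moments. By (2), $\nabla R=\beta A^\top(g-\hat g)$, where
$$\hat g=0,\qquad\hat g=\beta_2g_1,\qquad\hat g=\beta_3g_1+\beta_3^2g_2$$
for $k=1,2,3$, respectively. Lemma A.2 and (3) give
$$\|\nabla R\|_2+\|\nabla^2R\|_2\le C\beta^{k+1}\sqrt D\to0.$$
By Lemma A.1, $M_2$ is $C\beta$-Lipschitz and $|\kappa_3(X)[e,\cdot,\cdot]|\le2$ for unit $e$. Thus $\nabla^2R$ is $C\beta^3$-Lipschitz. Since $k\le3$, we have $\beta^3\sqrt L\asymp\beta^4\sqrt D\to0$, and (ii) holds.

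Now consider sample moments. With probability tending to $1$, all entries of the sample moments of $X$ and $Y$ have error $m^{-\Omega(1)}$ by Chebyshev's inequality, and $\max_j|Y_j|\le m^{o(1)}$ by (P). Up to a common shift, $p_j-\langle\bar u,v_j\rangle$ is a polynomial of bounded degree, with $m^{o(1)}$ terms, in these entries, $Y_j$, $A$, $\sqrt L$ and the reciprocal of the sample $\sigma$. As $\sigma\ge c_0$, each price changes by $m^{-\Omega(1)}$ up to that shift. Lemma A.3 completes the proof. ∎

### A.3 Proof of Theorem 4.1

For $k=1$, use the population price $p^{(1)}$, which was treated above. For $k\ge2$, the rule picks any user law that satisfies Assumption 1 and has the given moments, and outputs the ideal price of that law. Primes refer to this surrogate. It has the same $\bar u$, $A$ and $\nu$ as the true population.

For now let $\beta,\beta'\in(0,1/2]$ be arbitrary. Put $\bar\beta=\max(\beta,\beta')$, $\delta=|\beta-\beta'|$, $\Delta_r=M_r-M_r'$, and $E_r=\max_{s\le r}\|\nabla\Delta_s\|_2$. The law of total cumulance [4] states that
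$$\kappa_r(X)=\mathbb EM_r+\sum_{\mathcal P}\kappa\big(M_{|B|}(Y):B\in\mathcal P\big),\tag{4}$$
where $\mathcal P$ ranges over the partitions of the $r$ indices into at least two blocks.

For $2\le r\le k$, subtract the primed version of (4). The left sides cancel. Replace the arguments of each cumulant one at a time. Every resulting term has one argument $\Delta_s$ with $s<r$, and its other arguments are $C\beta$- or $C\beta'$-Lipschitz in $Y$. Apply Lemma A.1(a) with $G=\Delta_s$, and with $W$ the concatenation of the other arguments divided by $C\bar\beta$. This gives $|\mathbb E\Delta_r|\le C\bar\beta E_{r-1}$, and so $\|\Delta_r\|_2\le CE_r$ by (P).

The derivative $\nabla M_s$ is $\beta M_{s+1}$ with one index contracted with $A$. That contraction has norm at most $C\sqrt D$. Hence
$$E_r\le C\delta\sqrt D+C\bar\beta E_{r+1}\quad(r<k),\qquad E_k\le C\bar\beta\sqrt D.$$
It follows that $\|\Delta_2\|_2\le\epsilon\sqrt D$, where $\epsilon=C(\delta+\bar\beta^{k-1})$. The function $g/\beta-g'/\beta'$ has mean zero and gradient $\Delta_2A$. Also $S=\mathbb E\langle g(Y),AY\rangle$. Therefore
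$$\|g/\beta-g'/\beta'\|_2\le\epsilon\sqrt D,\qquad|S(\beta)/\beta-S'(\beta')/\beta'|\le\epsilon D.\tag{5}$$

Now take the values with $I(\beta)=I'(\beta')=L$. We have
$$\frac{I(\beta)}{\beta^2}=\frac{S(\beta)}\beta-\int_0^1t\,\frac{S(t\beta)}{t\beta}\,dt.$$
Applying (5) at $(t\beta,t\beta')$ gives $L|\beta^{-2}-\beta'^{-2}|\le2\epsilon D$. The left side is at least $cD\delta/\beta$. Thus $\delta\le C\beta(\delta+\beta^{k-1})$, which implies $\delta\le C\beta^k$. By (5) and $\|g'/\beta'\|_2\le C\sqrt D$, we obtain $\|g-g'\|_2\le C\beta^k\sqrt D$.

The residual $R=b-(\beta/\beta')b'$ therefore satisfies $\|\nabla R\|_2\le C\beta^{k+1}\sqrt D\to0$. By (2), $\|\nabla^2R\|_{op}\le C\beta^2$ everywhere. Lemma A.3(i) applies. ∎

### A.4 Proof of Theorem 4.2 and Corollary 4.3

The next lemma says that even weakly fair prices must be close to the ideal ones on many items.

**Lemma A.4.** *Let $D\gg L\log L$ and fix $\epsilon,\delta>0$. There is a constant $M$ for which the following holds with probability at least $1-\epsilon-o(1)$. For every $p\in\mathbb R^m$ with $\mathrm{Gini}\le1-4\delta$, more than $\delta m$ of the numbers $\beta(p^*(v_j)-p_j)$ lie in one interval of length $M$.*

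**The populations.** Let $\phi$ be the standard normal density, and let $\chi$ be a smooth, compactly supported function with integral $1$. Under $P_\theta$, the coordinates are independent with density $\phi+\theta\eta\chi^{(k+1)}$. For small fixed $\eta>0$, this density is $\frac12$-strongly log-concave, with variance $\tau_\theta^2\in[\frac12,2]$. So Assumption 1 holds with $c_0=1/4$ and $D=d$.

Integration by parts shows that the moments up to order $k$ do not depend on $\theta$, while the moment of order $k+1$ is affine and nonconstant in $\theta$. Let $\kappa_\theta$ be the $(k+1)$st cumulant of a coordinate. Then $\theta\mapsto\kappa_\theta/\tau_\theta^k$ is injective, because it equals $\tau_\theta$ for $k=1$ and $\kappa_\theta$ for $k\ge2$.

**Their ideal prices differ.** Put $\alpha=\sqrt{2L/d}$. In the original units, population $\theta$ has $\beta=(1+o(1))\alpha/\tau_\theta$. Sums of one-dimensional potentials solve the equations for $a,b$, so we may take $p^*_\theta(v)=\sum_iq_\theta(v_i)$.

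The derivative $q_\theta^{(r)}$ is $\beta^{r-1}$ times the $r$th conditional cumulant of a user coordinate. Lemma A.1(b), in dimension one, gives
$$\mathbb Eq_\theta^{(k+1)}=\alpha^k\big(\kappa_\theta/\tau_\theta^k+o(1)\big),\qquad|q_\theta^{(k+2)}|\le C\alpha^{k+1}.$$

Fix $\theta\ne\theta'$. Write $f=q_\theta-q_{\theta'}=f_1+f_2$, where $f_1$ is the Hermite projection onto degrees at most $k+1$. Then
$$\operatorname{sd}(f_1)\ge\frac{|\mathbb Ef^{(k+1)}|}{\sqrt{(k+1)!}}\ge c\alpha^k,\qquad\|f_2\|_2\le\|f^{(k+2)}\|_2\le C\alpha^{k+1}.$$
Norms are equivalent on polynomials of bounded degree, so Lyapunov's theorem applies to $f_1$. The term $f_2$ is negligible. Thus $p^*_\theta(v)-p^*_{\theta'}(v)$ is asymptotically normal after standardization, with standard deviation at least $c\alpha^k\sqrt d\gg1/\alpha$.

Empirical distribution functions converge uniformly, at a rate that does not depend on the law. So, in probability,
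$$\text{every interval of length }O(1/\alpha)\text{ contains }o(m)\text{ of the values }p^*_\theta(v_j)-p^*_{\theta'}(v_j).\tag{6}$$

**Conclusion.** Fix $\delta$ and $N>1/\delta$ distinct values of $\theta$. Apply Lemma A.4 to each with failure probability $\epsilon/N$. If some $p$ had $\mathrm{Gini}\le1-4\delta$ for all of them, we would obtain $N$ sets of more than $\delta m$ items each. By (6), their pairwise intersections have size $o(m)$, which is impossible. Since $\epsilon$ and $\delta$ are arbitrary, (a) follows.

For (b), take $p=p_0^*$. Under $P_0$, use Lemma A.3 with $R=0$. Under $P_1$, use Lemma A.4 and (6).

In the first part of Corollary 4.3, $R=b+\beta\langle\bar u,v\rangle$. The term $b$ satisfies the conditions of Lemma A.3 by the case $k=1$ of Section A.2. The other term is affine in $y$, with gradient of norm at most $\beta\sqrt{R_{ex}/c_0}\to0$. For the second part, repeat the proof of (6) with $k=1$ and $f=q_0$, and apply Lemma A.4 to $p=0$. ∎

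### A.5 Proof of Lemma A.1

Define the Appell tensors by
$$\frac{e^{\langle z,w\rangle}}{\mathbb Ee^{\langle z,W\rangle}}=\sum_{r\ge0}\frac{\langle\mathcal A_r(w),z^{\otimes r}\rangle}{r!}.$$
For $r\ge1$ and symmetric $T$, we have $\mathbb E\mathcal A_r(W)=0$ and $\nabla\langle T,\mathcal A_r\rangle=rT[\,\cdot\,,\mathcal A_{r-1}]$. The vector $W$ inherits (P), so induction gives $\|\langle T,\mathcal A_r(W)\rangle\|_2\le r!\,|T|$.

For a coordinate $G_i$, differentiate the formal series $\log\mathbb Ee^{tG_i+\langle z,W\rangle}$ at $t=0$. This gives
$$\kappa(G_i,W,\dots,W)=\mathbb E[(G_i-\mathbb EG_i)\mathcal A_r(W)].$$
By duality and Cauchy–Schwarz, its norm is at most $r!\operatorname{sd}(G_i)$. Summing squares proves (a).

The tensor $\nabla^sM_r$ is $\beta^s$ times the conditional cumulant of $s$ copies of $Z$ and $r$ copies of $X$. Apply (a) conditionally, with $W=X$ and $G=Z$. Here $\operatorname{sd}(Z\mid y)\le\sqrt D$, and contracting further indices with $A$ does not increase the norm. This gives the derivative bound. Taking $G=\langle e,Z\rangle$ for unit $e$ gives the Lipschitz bound.

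Finally, apply (a) to each term of the sum in (4). Its first argument has standard deviation at most $C\beta\sqrt D$ by (P). It has at least one further argument, and each of these is $C\beta$-Lipschitz in $Y$. So the term has norm at most $C\beta^2\sqrt D$. ∎

### A.6 Proof of Lemma A.2

The functions $g_1$, $g_2$ and $\nabla g_2$ have mean zero. Also $|\nabla g_1|\le\sqrt D$ and $|\nabla^2g_2|=|\kappa(X,Z,Z)|\le2\sqrt D$. The first bound follows from (P).

For $f=g-\beta g_1-\beta^2g_2$, Lemma A.1(b) gives
$$\mathbb Ef=0,\quad|\mathbb E\nabla f|\le C\beta^3\sqrt D,\quad|\mathbb E\nabla^2f|\le C\beta^4\sqrt D,\quad|\nabla^3f|\le C\beta^3\sqrt D.$$
Three applications of (P) give the second bound.

Now pair with $AY$, for which $\|AY\|_2\le\sqrt D$. We have $\mathbb E\langle g_1,AY\rangle=\sigma^2$ and $\mathbb E\langle g_2,AY\rangle=\gamma/2$. This bounds $\gamma$ and gives the expansion of $S$. The expansion of $I=\beta S-\int_0^\beta S$ follows. ∎

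### A.7 Proof of Lemma A.3

The following lemma describes the rare pairs that reach the top of a ranking.

**Lemma A.5.** *Let $D\gg L\log L$ and $I(\beta)=L$. There are $h=L-O(\log L)$ and a function $\Lambda$, with $\Lambda(Y)\to1$ in every $L^q$ for $q<\infty$, such that $f_z=\mathbf 1\{H>h+z\}$ has these properties:*

*(a) $m\,\mathbb E_\mu f_z(X,y)\le Ce^{-z}\Lambda(y)$ for all $y$ and $z$.*

*(b) For each fixed $z$,*
$$\sup_{|F|\le1}\mathbb E_Y\Big|\,m\,\mathbb E_\mu[F(X)f_z(X,Y)]-e^{-z}\,\mathbb E_\mu F\,\Big|\to0.$$

*The same holds with users and items exchanged, for the same $h$ and a function $\tilde\Lambda(x)$.*

**Step 1: two items rarely compete for the same users.** Fix $z$ and write $f=f_z$. Let
$$\mathcal Y=\{y:\ \Lambda(y)\le2,\ \ b(y)\ge\mathbb Eb-L/4,\ \ |Ay|^2\le D\sqrt L,\ \ |g(y)|^2\le\beta^{3/2}D\}.$$
Define $\mathcal X$ symmetrically. Both sets have probability tending to $1$, because $\mathbb E|AY|^2\le D$, $\mathbb E|g|^2\le C\beta^2D$ and $\operatorname{Var}b\le C\beta^4D=o(L)$. Put
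$$J(y,y')=m\,\mathbb E_\mu[\mathbf 1_{\mathcal X}(X)f(X,y)f(X,y')].$$
We claim that, for independent $Y,Y'\sim\nu$,
$$m\,\mathbb E[\mathbf 1_{\mathcal Y}(Y)J(Y,Y')^2]\to0.\tag{7}$$

By Lemma A.5(a), $J\le C$ when $y\in\mathcal Y$, and $m\,\mathbb EJ\le C$. The pairs with $Y'\notin\mathcal Y$ contribute at most $C\,\mathbb E[\Lambda\mathbf 1_{\mathcal Y^c}]\to0$. For the other pairs we use $mf\le L^Ce^H$. Call $(y,y')\in\mathcal Y^2$ *close* if $\beta g(y)^\top Ay'>L$.

Suppose that $(y,y')$ is not close. If $x\in\mathcal X$ and $f(x,y')=1$, then
$$\beta x^\top Ay'\ge h+z+\Phi(\beta)-L/2\ge1.4L,$$
since $\Phi(\beta)=(1+o(1))L$. Under $\pi_\beta(\cdot\mid y)$, the variable $\beta X^\top Ay'$ has mean at most $L$ and subgaussian variance at most $\beta^2D\sqrt L\le CL^{3/2}$. Hence $J(y,y')\le L^Ce^{-c\sqrt L}$, and these pairs contribute $o(1)$.

The close pairs contribute at most $L^C\,\mathbb P(X\in\mathcal X,\ (Y,Y')\text{ is close})$, where now $X\sim\mu$ and $Y,Y'$ are independent draws from $\pi_\beta(\cdot\mid X)$. Given $X\in\mathcal X$ and $Y\in\mathcal Y$, the variable $\beta g(Y)^\top AY'$ has mean at most $\beta^{5/2}D=o(L)$ and subgaussian variance at most $L$. The probability is therefore at most $e^{-cL}$. This proves (7).

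**Step 2: the ideal prices are fair.** Fix a grid $z_0<\dots<z_r$. Let $N_i(x)=\sum_{j\ge2}f_{z_i}(x,Y_j)$. Since the weights are nonincreasing, $o_1\ge\sum_{i<r}\Psi_i$, where
$$\Psi_i=m\,\mathbb E_\mu\big[\mathbf 1_{\mathcal X}(X)\,(f_{z_i}-f_{z_{i+1}})(X,Y_1)\,w_{1+N_i(X)}\big].$$

Let $\omega(\lambda)=\mathbb E\,w_{1+\mathrm{Poisson}(\lambda)}$ and $F(x)=\mathbf 1_{\mathcal X}(x)\,\mathbb E\,w_{1+N_i(x)}$. Given $X$, the variable $N_i(X)$ is binomial, and its mean tends to $e^{-z_i}$ in probability by Lemma A.5(b). Thus $\mathbb EF\to\omega(e^{-z_i})$. Applying Lemma A.5(b) to this $F$ gives
$$\mathbb E[\Psi_i\mid Y_1]\to(e^{-z_i}-e^{-z_{i+1}})\,\omega(e^{-z_i})\quad\text{in probability}.$$

Deleting item $j$ changes $\Psi_i$ by at most $J(Y_1,Y_j)$, taken at $z=z_i$. The Efron–Stein inequality and (7) give $\operatorname{Var}(\Psi_i\mid Y_1)\to0$ in probability.

The sum of the limits is a Riemann sum for $\int_0^\infty\omega=\sum_lw_l=1$. Refining and widening the grid shows that $\mathbb E(1-o_1)_+\to0$. By symmetry $\mathbb Eo_1=1$, so $\mathbb E|o_1-1|\to0$. By (1), $\mathrm{Gini}\to0$ for $p^*$.

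**Step 3: no rare items are badly underpriced.** Shift $R$ to have mean zero. By (P), there is $\eta\to0$ such that the set where $|R|$, $|\nabla R|$ and $\|\nabla^2R\|_{op}$ are all at most $\eta$ has probability tending to $1$.

Let $\rho(y)$ be the distance to this set. It is $1$-Lipschitz with median $0$, so $\nu(\rho>C+t)\le e^{-t^2/2}$. Under either (i) or (ii), Taylor's formula gives $|R|\le o(1)(1+\rho)^2$ on $\{\rho\le3\sqrt L\}$. This region contains all $m$ items with probability tending to $1$, so we may set $R=0$ outside it. Then $R(Y)\to0$ in probability and $\mathbb Ee^{2|R|}\le C$.

**Step 4: few lists change.** For a fresh user $X$, put $G_j=H(X,Y_j)-h$. The actual ranking sorts $G_j+R(Y_j)+e_j$, where $\max_j|e_j|\to0$ in probability. By Lemma A.5(b), the points $G_j$ converge in law, on each half-line $(z,\infty)$, to a Poisson process of intensity $e^{-z}dz$.

Given $\epsilon>0$, we can therefore choose $M$ and $\delta<1/4$ so that two properties hold with probability at least $1-\epsilon-o(1)$. At least $K$ points exceed $-M$, and all points above $-M-1$ are more than $4\delta$ apart.

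By Lemma A.5(a), the expected number of items with $|R(Y_j)|>\delta$ and $G_j+|R(Y_j)|>-M-1$ is at most
$$Ce^{M+1}\,\mathbb E\big[e^{|R|}\Lambda\,\mathbf 1\{|R|>\delta\}\big].$$
This tends to $0$ by Hölder's inequality. If there is no such item, the two properties hold, and $\max_j|e_j|\le\delta$, then the actual and ideal top-$K$ lists coincide. So the lists differ with probability $o(1)$. The mean absolute difference between the two exposure vectors is then $o(1)$ in expectation, and Step 2 completes the proof. ∎

### A.8 Proof of Lemma A.4

Fix a large $z$. Put
$$t_j(F)=\mathbb E_\mu\big[F(X)\big(f_{-z}(X,Y_j)-e^z/m\big)\big],\qquad\Xi=\sup_{|F|\le1}\sum_j|t_j(F)|.$$
Lemma A.5(b) gives $\sup_F\mathbb E\sum_j|t_j(F)|\to0$. With independent random signs $\varepsilon_j$, symmetrization and the contraction principle [10, Theorem 4.12] yield
$$\mathbb E\,\Xi\le o(1)+4\,\mathbb E\Big|\sum_j\varepsilon_j\big(f_{-z}(X,Y_j)-e^z/m\big)\Big|\le4e^{z/2}+o(1).$$

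Let $T$ be any set of at least $\delta m$ items. Let $F$ indicate the users for whom fewer than $K$ items of $T$ have $H>h-z$. Summing $t_j(F)$ over $T$ gives $K\,\mathbb EF\ge\delta e^z\,\mathbb EF-\Xi$. So these users have mass at most $\Xi/(\delta e^z-K)$, simultaneously for all $T$.

The users for whom some item has $H>h+z$ have expected mass at most $e^{-z}+o(1)$. By Markov's inequality, for large $z$ both masses are at most $\delta/2$ with probability at least $1-\epsilon-o(1)$.

On this event take any $p$, and put $\rho_j=\beta(p^*(v_j)-p_j)$. Users rank by $H(x,Y_j)+\rho_j$. Let $T$ consist of the $\lceil\delta m\rceil$ items with the largest $\rho_j$, and let $\rho_T=\min_{j\in T}\rho_j$. Outside a set of users of mass $\delta$, every item with $\rho_j<\rho_T-2z$ is beaten by $K$ items of $T$.

Suppose that at most $\delta m$ of the values $\rho_j$ lie in $[\rho_T-2z,\rho_T]$. Then at most $2\delta m+1$ items receive at least a $1-\delta$ share of exposure. By (1), $\mathrm{Gini}\ge1-3\delta-1/m>1-4\delta$. This proves the lemma with $M=2z$. ∎

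### A.9 Proof of Lemma A.5

Under $\pi=\pi_\beta$, let $\xi=H-\zeta$, where $\zeta$ is an independent standard exponential variable. Given $Y=y$, the density of $\xi$ is
$$\varphi_y(r)=e^r\,\mu\big(H(\cdot,y)>r\big).\tag{8}$$
Since $H(\cdot,y)$ is concave, and marginals of log-concave functions are log-concave [16], $\varphi_y$ is log-concave. Let $t(y)$ and $s(y)\ge1$ be its mean and standard deviation. Put $\bar s^2=\operatorname{Var}_\pi\xi$ and $\Lambda=\bar s/s$.

**Step 1: the mean and spread hardly depend on $y$.** We have $\nabla_yH=\beta A^\top(x-g(y))$. Differentiating the conditional expectations gives
$$\nabla t=\beta A^\top\operatorname{Cov}(X,\xi\mid y),\qquad\nabla(s^2)=\beta A^\top\operatorname{Cov}\big(X,(\xi-t)^2+2\xi\mid y\big).$$
By $\operatorname{Cov}(X\mid y)\preceq I$ and (LC), $|\nabla t|\le\beta s$ and $|\nabla\log s|\le C\beta$. Now (P) and $\bar s^2=\mathbb Es^2+\operatorname{Var}t$ show that $\Lambda$ and $1/\Lambda$ tend to $1$ in every $L^q$, and that $\operatorname{sd}(t)\le\beta\bar s$. Also $\mathbb Et=L-1$.

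**Step 2: $1\ll\bar s\le C\sqrt L$.** Under any coupling of $\mu$ and $\nu$, we have $\mathbb E|\nabla H|^2\le C\beta^2D\le CL$. The Poincaré inequality for $\pi$ gives the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$. Let $\pi'=\pi_{(1-\epsilon)\beta}$, with log-density $H'$ relative to $\mu\otimes\nu$. By Lemma A.2,
$$\mathbb E_\pi H-\mathbb E_{\pi'}H=(2\epsilon+o(1))L,\qquad\mathbb E_{\pi'}(H'-H)=(\epsilon^2+o(1))L.$$
The function $Q(y)=\mathbb E_{\pi'}[H'-H\mid y]$ is the relative entropy between the conditional laws. The Poincaré inequality for $\pi'$ gives $\operatorname{Var}Q\le CL$, so $\|Q\|_2=(\epsilon^2+o(1))L$.

By (LC) and Jensen's inequality, $\mathbb E_\pi[e^{-c(H-\mathbb E_\pi[H\mid y])/s(y)}\mid y]\le2$. The variational formula for relative entropy then gives
$$\mathbb E_\pi[H\mid y]-\mathbb E_{\pi'}[H\mid y]\le Cs(y)\,(Q(y)+1).$$
Averaging and using Cauchy–Schwarz, we get $2\epsilon+o(1)\le C\bar s\,(\epsilon^2+o(1))$, with $C$ independent of $\epsilon$. Hence $\bar s\to\infty$.

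**Step 3: the level $h$.** Put $h_0=L-\log\bar s$. By (8),
$$m\,\mu\big(H(\cdot,y)>h_0+z\big)=e^{-z}\,\bar s\,\varphi_y(h_0+z)\le e^{-z}\Lambda(y).$$
By Steps 1 and 2, $(h_0+z-t(Y))/s(Y)\to0$ in probability, uniformly for bounded $z$. So (LC) gives $\varphi_Y(h_0+z)/\varphi_Y(h_0)\to1$ in probability. It also shows that $\lambda_0=\mathbb E\,\bar s\,\varphi_Y(h_0)$ is bounded above and below by positive constants.

Set $h=h_0+\log\lambda_0$. Then (a) holds. By uniform integrability of $\Lambda$, for each fixed $z$,
$$m\,\mathbb E_{\mu\otimes\nu}f_z\to e^{-z}.\tag{9}$$

**Step 4: uniformity in $F$.** Fix $\delta\in(0,1)$ and a smooth $\psi$ that increases from $0$ to $1$ on $[z,z+\delta]$ and is constant on either side. For $|F|\le1$, put
$$G_F(y)=m\,\mathbb E_\mu\big[F(X)\,\psi(H(X,y)-h)\big].$$
Let $B=\{z\le H-h\le z+\delta\}$. Differentiating and changing measure to $\pi(\cdot\mid y)$ gives
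$$|\nabla G_F(y)|\le C_\delta\,\beta\bar s\,\sup_{|e|=1}\mathbb E_\pi\big[\mathbf 1_B\,|\langle e,X-g(y)\rangle|\ \big|\ y\big].$$
Since $\varphi_y\le1/s(y)$ and $\mathbb P(\zeta\le1)>1/2$, we have $\pi(B\mid y)\le4/s(y)$. By the subgaussian bound in (P), the expectation above is at most $C\sqrt{\log(es(y))}/s(y)$. Therefore
$$\operatorname{Var}G_F(Y)\le C_\delta\,\beta^2\log L\asymp\frac{L\log L}D\to0,$$
uniformly in $F$.

Step 1 and this gradient bound are symmetric in users and items. So $\tilde G(x)=m\,\mathbb E_\nu\psi(H(x,Y)-h)$ also has variance $o(1)$. By (9), its mean is $e^{-z}+O(\delta)+o(1)$. Hence, uniformly in $F$,
$$\mathbb EG_F=\mathbb E_\mu[F\tilde G]=e^{-z}\,\mathbb E_\mu F+O(\delta)+o(1).$$
Again by (9), replacing $\psi(H-h)$ with $f_z$ changes $G_F$ by $O(\delta)+o(1)$ in $L^1$. Letting $\delta\to0$ proves (b). The exchanged statements follow in the same way, because $\bar s$ and (9) are common to both sides. ∎
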